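\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\N}{\mathcal N}
\newcommand{\Rr}{\mathcal R}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Ll}{\mathcal L}
\newcommand{\Kk}{\mathcal K}
\newcommand{\CC}{\mathcal C_{\mathrm{EA*}}}
\newcommand{\QQ}{\mathcal Q_{\mathrm{EA*}}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Unreliable Entanglement Assistance: Sharper Capacity Formulas and a Regularization Threshold for Hadamard Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
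A sender who does not know whether her entanglement has reached the receiver communicates at a guaranteed rate $R$, with an excess rate $R'$ when it has. Pereg, Deppe, and Boche described the classical and quantum capacity regions of this model by regularized formulas. For every finite-dimensional channel, we give formulas for both regions whose $n$-letter terms contain theirs. The quantum formula has ancillas of bounded dimension. We then show that the one-letter classical formula gives the maximum of $R+\lambda R'$ on all Hadamard channels if and only if $\lambda=0$ or $\lambda\ge 1/2$. For every $0<\lambda<1/2$ and every $m$, there are Hadamard channels on which the second term of our formula exceeds each of the first $m$ terms of the original one by arbitrarily many bits per use. Finally, we determine in single-letter form the classical region of every generalized dephasing channel followed by erasure, and the quantum regions of the erasure channel and the qubit dephasing channel.
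\end{abstract}

\section{Introduction}
Pre-shared entanglement can raise the capacity of a noisy quantum channel \cite{BSST}, but its distribution may fail without the sender's knowledge. Pereg, Deppe, and Boche \cite{PDB} proposed coding for both outcomes at once. Alice sends two messages. Bob always decodes the first, and he decodes the second whenever his share of the entanglement is available. They characterized the achievable rate pairs, for classical and for quantum messages, as unions of entropic regions over an unbounded number of channel uses. They also pointed out that their formulas come with no bound on the ancilla dimensions.

For classical messages, the regularization was removed for the noiseless qubit channel in \cite{PDB}, and for entanglement-breaking channels by Pereg \cite{Pereg}, who also bounded the ancillas of the classical formula. A secrecy version of the model is studied in \cite{LP}. We know of no exact region in the literature for a noisy channel with positive quantum capacity.

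Hadamard channels are the natural class to consider next. Their classical and quantum capacities are single-letter, and so is their whole tradeoff between bits, qubits, and reliable entanglement \cite{KMNR,BHTW,WH}. We show that unreliable entanglement behaves differently. Let an excess bit be worth $\lambda$ guaranteed bits. For $\lambda\ge1/2$, one letter suffices on every Hadamard channel, even if it is followed by erasure. For each $0<\lambda<1/2$, no fixed number of letters in the formula of \cite{PDB} is accurate to within any additive constant over this class. The threshold is the exchange rate of super-dense coding, which gives up one guaranteed bit for two excess bits.

We also sharpen both capacity formulas for arbitrary channels. In the classical formula, the joint output entropy can be replaced by the sum of the entropies of the individual outputs. In the quantum formula, the assisted rate $\frac12 I(A_2;B)$ can be replaced by $\frac12 I(A_2;A_1B)$, and this change makes it possible to bound both ancillas. We obtain exact classical regions for generalized dephasing channels followed by erasure, and exact quantum regions for erasure and qubit dephasing channels.

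Several earlier ideas enter the analysis. Our Hadamard converse conditions on the measurement made by the environment, as in \cite{BHTW,WH}. The counterexample uses the free-group channels of Collins and Youn \cite{Collins,CY} and the maximally entangled test state of Hayden and Winter \cite{HW} and Hastings \cite{Hastings}. Wang \cite{Wang} used such channels to obtain unbounded Holevo additivity gaps; see also \cite{LW} for permutation models. Since the Holevo information of a Hadamard channel is additive, those counterexamples do not apply directly. We embed a free-group channel in a measurement, so that its output is reached through teleportation. The use of individual output entropies parallels the recent result that correlations do not lower the entanglement cost \cite{Schmitt,Wyderka}. The quantum formula borrows successive decoding from the multiple-access channel \cite{HOW,YHD}.

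\section{Definitions and Related Work}
\subsection{Notation and Information Measures}
All channels are finite-dimensional, logarithms are to base $2$, and rates are nonnegative. We write $H$ for the von Neumann entropy, $I(A;B)$ for mutual information, and $I(A\rangle B)=-H(A|B)$ for coherent information. A system $A$ has dimension $|A|$ and maximally mixed state $\pi_A$. The standard maximally entangled state is $\Phi$. The binary entropy is $h_2$, its inverse takes values in $[0,\frac12]$, and $\alpha*\varepsilon=\alpha(1-\varepsilon)+(1-\alpha)\varepsilon$.

\subsection{Quantum Channels}
A channel $\N_{A\to B}$ has an isometric extension $A\to BE$ and a complementary channel $\N^c_{A\to E}$. It is a \emph{Hadamard channel} if $\N^c$ is entanglement breaking, that is, if $E$ is prepared from the outcome $Y$ of a measurement on $A$. An example is the \emph{generalized dephasing channel} $\ket z\mapsto\ket z_B\ket{e_z}_E$, where the $\ket{e_z}$ are arbitrary unit vectors. The qubit dephasing channel with phase-flip probability $\varepsilon$ has $\langle e_0|e_1\rangle=1-2\varepsilon$.

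We write $\N_q$ for $\N$ followed by a flagged erasure with probability $q$. Thus $\mathrm{id}_q$ is the erasure channel. If $\N$ is a qubit dephasing channel, then $\N_q$ is the dephrasure channel \cite{LLS}.

\subsection{Coding with Unreliable Assistance}
We use the codes of \cite[Definitions 1 and 2]{PDB}. Alice holds the part $G_A$ of an entangled state on $G_AG_B$. She encodes two independent messages into $A^n$ and sends it through $\N^{\otimes n}$. In a classical code, Bob must recover a message of rate $R$ from $B^n$ alone, and both this message and one of rate $R'$ from $B^nG_B$. In a quantum code, he must recover a quantum message of rate $Q$ from $B^n$ alone, and another of rate $\bar Q$ from $B^nG_B$. Our $\bar Q$ is $Q+Q'$ in the notation of \cite{PDB}. The capacity regions $\CC(\N)$ and $\QQ(\N)$ are the closures of the sets of rate pairs achievable with vanishing error.

\subsection{Related Work}
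Given an ensemble $\{p_x,\rho_x\}$ of possibly mixed input states, let $X$ hold the label and let $S$ purify each $\rho_x$. Define
\begin{align}
\Rr(\N)&=\bigcup_{\{p_x,\rho_x\}}\{(R,R'):R\le I(X;B),\ R'\le I(S;B|X)\},\\
\Ll(\N)&=\bigcup_{\ket\varphi_{A_1A_2A}}\{(Q,\bar Q):Q\le I(A_1\rangle B),\ \bar Q\le\tfrac12I(A_2;B)\}.
\end{align}

\begin{theorem}[Pereg, Deppe, and Boche \cite{PDB}]\label{th:old}
For every channel $\N$,
\[
\CC(\N)=\cl\bigcup_{n\ge1}\tfrac1n\Rr(\N^{\otimes n}),\qquad
\QQ(\N)=\cl\bigcup_{n\ge1}\tfrac1n\Ll(\N^{\otimes n}).
\]
\end{theorem}

The sets $\Rr$ and $\Ll$ are those of \cite{PDB} in a shorter notation. There, $\rho_x$ is produced from half of a fixed entangled state. Replacing the other half by a purification of $\rho_x$ cannot decrease the excess rate. Conversely, the fixed state may be the product of purifications of all the $\rho_x$, from which the encoder selects one. In $\Ll$, pure states suffice because a purifying system can be added to $A_2$. The further constraint $Q\le H(A_1|A_2)$ in \cite{PDB} follows from weak monotonicity.

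Product inputs show that $\Rr$ and $\Ll$ of a tensor product contain the sums of the individual sets. Hence both capacity regions are convex. The set $\Rr(\N)$ is itself convex, and it is compact because $|A|^2+1$ labels suffice \cite{PDB,Pereg}. All these sets are downward closed. Thus $\Rr(\N)$ and $\CC(\N)$ are determined by their support functions
\[
F_\lambda(\N)=\max_{\Rr(\N)}(R+\lambda R'),\qquad
F^\infty_\lambda(\N)=\max_{\CC(\N)}(R+\lambda R')=\sup_n\tfrac1nF_\lambda(\N^{\otimes n}),\qquad\lambda\ge0 .
\]
Expanding the mutual informations gives
\begin{equation}\label{eq:F}
F_\lambda(\N)=\max_{\{p_x,\rho_x\}}\Big[H(B)-\sum_xp_xf_{\N}(\rho_x)\Big],\qquad
f_\N(\rho)=(1-\lambda)H(\N(\rho))+\lambda H(\N^c(\rho))-\lambda H(\rho).
\end{equation}

At $\lambda=0$ this is the Holevo information, which is additive for Hadamard channels \cite{KMNR}. For $\lambda\ge1$ it equals $\lambda C_{\rm EA}(\N)$, since $I(XS;B)\le C_{\rm EA}(\N)$. Here $C_{\rm EA}(\N)=\max_\rho I(S;B)$ is the entanglement-assisted capacity, which is additive for all channels \cite{BSST}.

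\section{Results}
\subsection{Classical Communication}
Taking the union over ensembles on $A^n$, define
\begin{equation}
\Mm_n(\N)=\bigcup_{\{p_x,\rho_x\}}\Big\{(R,R'):R\le\sum_{j=1}^nH(B_j)-H(B^n|X),\ \ R'\le I(S;B^n|X)\Big\}.
\end{equation}

\begin{theorem}\label{th:marg}
For every channel $\N$ and every $n$, we have $\Rr(\N^{\otimes n})\subseteq\Mm_n(\N)$. Moreover,
\[
\CC(\N)=\cl\bigcup_{n\ge1}\tfrac1n\Mm_n(\N).
\]
\end{theorem}

The proof is in Appendix~\ref{app:marg}. The first terms of the two formulas agree, and Theorem~\ref{th:gap} will show how far apart the later terms can be. We first identify cases in which one term is enough.

\begin{theorem}\label{th:had}
Let $\N$ be a Hadamard channel, $0\le q\le1$, and $\lambda\ge\frac12$. For every channel $\N'$,
\[
F_\lambda(\N_q\otimes\N')=F_\lambda(\N_q)+F_\lambda(\N').
\]
In particular, $F^\infty_\lambda(\N_q)=F_\lambda(\N_q)$. If $(R_*,R'_*)$ maximizes $R+R'/2$ over $\Rr(\N_q)$, then $\CC(\N_q)$ and $\Rr(\N_q)$ coincide in the half-plane $R'\ge R'_*$.
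\end{theorem}

The proof is in Appendix~\ref{app:had}. For dephasing channels, the theorem determines the entire region.

\begin{corollary}\label{cor:deph}
Let $\N$ be a generalized dephasing channel of dimension $d$, and let $0\le q\le1$. Then
\[
\CC(\N_q)=\bigcup_{p_{XZ}}\big\{(R,R'):R\le(1-q)I(X;Z),\ \ R'\le(1-q)[2H(Z|X)-H(E|X)]\big\},
\]
where $E$ is in the state $\ket{e_Z}$. For the erasure channel, this is the time-division region $2R+R'\le2(1-q)\log d$.
\end{corollary}

\begin{proof}
Erasure multiplies both mutual informations by $1-q$, so $\Rr(\N_q)=(1-q)\Rr(\N)$. The stated set is the part of $\Rr(\N_q)$ generated by diagonal states. It is compact and convex for the same reasons as $\Rr(\N_q)$, so we compare support functions.

Let $\lambda\ge\frac12$, and let $\hat\rho$ be the diagonal part of $\rho$. Then $\N^c(\hat\rho)=\N^c(\rho)$ and $H(\rho)\le H(\N(\rho))\le H(\hat\rho)$. Therefore
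\[
f_\N(\rho)-f_\N(\hat\rho)=\lambda[H(\hat\rho)-H(\rho)]-(1-\lambda)[H(\hat\rho)-H(\N(\rho))]\ge0 .
\]
Replacing each $\rho_x$ by $\hat\rho_x$ does not decrease $H(B)$ either. Thus diagonal ensembles attain $F_\lambda(\N_q)$, which equals $F^\infty_\lambda(\N_q)$ by Theorem~\ref{th:had}.

For $\lambda\le\frac12$, the inequality $I(S;B|X)\le2H(B|X)$ gives
\[
F_\lambda^\infty(\N_q)\le F_{1/2}^\infty(\N_q)=(1-q)F_{1/2}(\N)\le(1-q)\log d .
\]
A uniform $X=Z$ attains this bound.
\end{proof}

\begin{example}
The classical region of the dephrasure channel is the convex hull of the rectangles
\[
R\le(1-q)[1-h_2(\alpha)],\qquad
R'\le(1-q)\Big[2h_2(\alpha)-h_2\Big(\tfrac12-\tfrac12\sqrt{1-16\varepsilon(1-\varepsilon)\alpha(1-\alpha)}\Big)\Big],
\]
with $0\le\alpha\le\frac12$. This holds for all noise parameters, although the coherent information of this channel can be superadditive \cite{LLS}.
\end{example}

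The next theorem shows that the threshold in Theorem~\ref{th:had} cannot be lowered.

\begin{theorem}\label{th:gap}
Let $0<\delta\le\frac14$, $m\in\mathbb N$, and $\Delta>0$. There exist a Hadamard channel $\N$ and a pair $(R,R')\in\frac12\Mm_2(\N)\subseteq\CC(\N)$ such that
\[
R+\lambda R'\ \ge\ \tfrac1nF_\lambda(\N^{\otimes n})+\Delta
\qquad\text{for all } 1\le n\le m\text{ and }\delta\le\lambda\le\tfrac12-\delta .
\]
Consequently, for $\lambda\ge0$, the equality $F_\lambda^\infty=F_\lambda$ holds on all Hadamard channels if and only if $\lambda=0$ or $\lambda\ge\frac12$.
\end{theorem}

The proof is in Appendix~\ref{app:gap}. The channel performs a randomly chosen measurement and gives Bob the outcome together with the remaining quantum system.

\begin{remark}
Superadditive tradeoffs for channels with additive Holevo information were constructed in \cite{ZZS,ZZHS} for reliable resources. Those tradeoffs are single-letter on Hadamard channels \cite{BHTW,WH}. The need for an unbounded number of letters is reminiscent of the corresponding result for the quantum capacity \cite{Cubitt}.
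\end{remark}

\subsection{Quantum Communication}
Let $d=|A|$, and define
\begin{equation}
\Kk(\N)=\conv\bigcup_{\substack{\ket\varphi_{A_1A_2A}\\|A_1|\le d,\ |A_2|\le d^2}}
\big\{(Q,\bar Q):Q\le I(A_1\rangle B),\ \ Q+\bar Q\le I(A_1\rangle B)+\tfrac12I(A_2;A_1B)\big\}.
\end{equation}

\begin{theorem}\label{th:q}
For every channel $\N$, we have $\Ll(\N)\subseteq\Kk(\N)$, although the ancillas in $\Ll(\N)$ are unrestricted. Moreover,
\[
\QQ(\N)=\cl\bigcup_{n\ge1}\tfrac1n\Kk(\N^{\otimes n}).
\]
\end{theorem}

The proof is in Appendix~\ref{app:q}. For the following two families, the first term is already the capacity region.

\begin{theorem}\label{th:qex}
(a) For the $d$-dimensional erasure channel with $0\le q<\frac12$,
\[
\QQ(\mathrm{id}_q)=\Kk(\mathrm{id}_q)=\Big\{(Q,\bar Q):\frac Q{1-2q}+\frac{\bar Q}{1-q}\le\log d\Big\}.
\]
(b) For the qubit dephasing channel $\N$ with $0<\varepsilon<\frac12$,
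\[
\QQ(\N)=\Kk(\N)=\bigcup_{0\le\alpha\le1/2}
\left\{(Q,\bar Q):\begin{aligned}Q&\le1-h_2(\alpha*\varepsilon),\\
Q+\bar Q&\le1-\tfrac12[h_2(\varepsilon)+h_2(\alpha*\varepsilon)-h_2(\alpha)]\end{aligned}\right\}.
\]
For $0<\alpha<\frac12$, the pair at which both inequalities are tight does not belong to $\Ll(\N)$.
\end{theorem}

The proof is in Appendix~\ref{app:qex}. The case $\varepsilon=0$ is covered by (a). If $q\ge\frac12$ or $\varepsilon=\frac12$, the unassisted quantum capacity vanishes, so the region is the segment $Q=0$, $\bar Q\le C_{\rm EA}/2$. In (b), a small $\alpha$ costs $O(\alpha)$ in $Q$ and yields $\bar Q\ge h_2(\alpha)/2$. Time division is therefore strictly suboptimal.

\section{Summary and Discussion}
We have enlarged the terms of both capacity formulas of \cite{PDB} without changing their limits. In the classical case the gain at two letters can be arbitrarily large. In the quantum case every term is now an optimization over a compact set of known dimension, and the gain is strict already for one use of the qubit dephasing channel. For Hadamard channels, we have found exactly which weights of the excess rate admit the one-letter classical formula.

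The channels of Theorem~\ref{th:gap} are very large and depend on $m$. The theorem concerns truncations of the formula in \cite{PDB}, and it does not exclude a single-letter expression of another kind. We have not settled whether $F_\lambda$ is additive for all channels when $\frac12\le\lambda<1$. Nor do our converses determine the region of the depolarizing channel outside the entanglement-breaking range treated in \cite{Pereg}.

\appendices
\section{Information-Theoretic Tools}
We use data processing, strong subadditivity, continuity of entropy, and the following known facts.

\subsection{Sampling}
Let $J\subseteq\{1,\dots,m\}$ contain each index independently with probability $p$. For every state on $A^mS$,
\begin{equation}\label{eq:samp}
\Ex\, H(A_J|S)\ge p\,H(A^m|S).
\end{equation}
This form of Shearer's inequality follows from $H(A_J|S)\ge\sum_{j\in J}H(A_j|A^{j-1}S)$.

\subsection{Uncertainty Relations}
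If $|W|=k$ is a prime power, then $W$ has $k+1$ mutually unbiased bases \cite{WF}. For every state, the outcome entropy averaged over these bases is at least $\log\frac{k+1}2\ge\log k-1$ \cite{Sanchez}. In any dimension, the outcomes $Z,\tilde Z$ in two mutually unbiased bases satisfy \cite{Berta}
\begin{equation}\label{eq:ur}
H(Z|S)+H(\tilde Z|S)\ge\log|W|+H(W|S).
\end{equation}

\subsection{Haagerup's Inequality}
Let $U_\infty$ be the left regular representation of a free group. If the scalars $a_g$ are supported on reduced words of length two, then \cite{Haagerup}
\begin{equation}\label{eq:haa}
\Big\|\sum_ga_gU_\infty(g)\Big\|\le3\Big(\sum_g|a_g|^2\Big)^{1/2}.
\end{equation}
The $U_\infty(g)$ permute a basis, so $\|\sum_gU_\infty(g)\otimes a_g\|\le\|\sum_g\|a_g\|U_\infty(g)\|$ for operators $a_g$. Hence \eqref{eq:haa} also holds for operator coefficients, with $\|a_g\|$ in place of $|a_g|$.

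\subsection{Decoupling}
The next statement is obtained by selecting a good outcome of the random measurement in state merging.

\begin{lemma}[\cite{HOW}]\label{lem:dec}
If $H(T|W)_\psi>0$, there are linear maps $M_n:T^n\to T_n$ with $\frac1n\log|T_n|\to H(T|W)_\psi$ such that the trace distance between the normalization of $M_n\psi^{\otimes n}M_n^\dagger$ and $\pi_{T_n}\otimes\psi_W^{\otimes n}$ tends to zero.
\end{lemma}

\subsection{Frenkel's Formula and Mrs.\ Gerber's Lemma}
For positive semidefinite matrices with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, Frenkel \cite{Frenkel} proved
\begin{equation}\label{eq:fr}
\Tr\rho(\ln\rho-\ln\sigma)=\Tr(\rho-\sigma)+\int_{-\infty}^\infty\frac{\Tr((1-s)\rho+s\sigma)_-}{|s|(s-1)^2}\,ds ,
\end{equation}
where $(\cdot)_-$ is the negative part. By Mrs.\ Gerber's lemma \cite{WZ}, the increasing function
\begin{equation}\label{eq:g}
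g(x)=1-h_2\big(\varepsilon*h_2^{-1}(1-x)\big),\qquad 0\le x\le1,
\end{equation}
is concave.

\section{Proof of Theorem~\ref{th:marg}}\label{app:marg}
Subadditivity gives $\Rr(\N^{\otimes n})\subseteq\Mm_n(\N)$. By Theorem~\ref{th:old}, it remains to show that $\frac1n\Mm_n(\N)\subseteq\CC(\N)$.

Fix an ensemble on $A^n$. Draw $t$ states from it independently, and arrange them as the rows of a $t\times n$ array. Then apply an independent, uniformly random permutation to each column. This is an ensemble on $A^{nt}$, whose label $\tilde X$ consists of the $t$ original labels and the $n$ permutations. Permutations commute with $\N^{\otimes nt}$, so
\[
H(B^{nt}|\tilde X)=tH(B^n|X),\qquad I(S^t;B^{nt}|\tilde X)=tI(S;B^n|X).
\]

Let $C_j$ be the $j$th output column. Its average state is a tensor power, and $H(C_j)=tH(B_j)$. Decompose $C_j=\bigoplus_\mu\mathcal U_\mu\otimes\mathcal V_\mu$, where the $\mathcal V_\mu$ are inequivalent irreducible representations of the symmetric group. The permutation-invariant operators on $C_j$ form a space of dimension $\sum_\mu|\mathcal U_\mu|^2\le(t+1)^{|B|^2}$.

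The average state of the whole array is invariant under permutations of $C_j$ alone. By Schur's lemma, it is block diagonal in $\mu$, and in each block $\mathcal V_\mu$ is maximally mixed and uncorrelated with the rest. Thus $C_j$ can be generated locally from a system $\bigoplus_\mu\mathcal U_\mu$, which gives
\[
I(C_j;C_1\cdots C_{j-1})\le2|B|^2\log(t+1).
\]
By the chain rule, $H(B^{nt})\ge t\sum_jH(B_j)-2n|B|^2\log(t+1)$. Apply Theorem~\ref{th:old} to this ensemble, divide by $nt$, and let $t\to\infty$. \qed

\section{Proof of Theorem~\ref{th:had}}\label{app:had}
Additivity for $\lambda\ge1$ is known, so let $\frac12\le\lambda\le1$. Let $Y$ be the measurement outcome from which $\N^c$ prepares its output. Denote the output and environment of $\N_q$ by $B,E$. Denote the input, output, and environment of $\N'$ by $A',B',E'$.

Fix a state $\rho_{AA'}$, and let $\rho^y_{A'}$ be the conditional state given $Y=y$. For $C\in\{A',B',E'\}$, put
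\[
\gamma(C)=I(A;C)-I(Y;C)\ge0 .
\]
Since $A'$ and $B'E'$ are related by an isometry,
\[
\gamma(A')-\gamma(B')=I(A;E'|B')-I(Y;E'|B')\ge0 .
\]
In the same way, $\gamma(A')\ge\gamma(E')$.

With probability $q$, Bob receives only a flag and the environment receives the whole input. Otherwise, the environment is prepared from $Y$. Hence
\[
I(B;B')\le(1-q)I(A;B'),\qquad I(E;E')\le(1-q)I(Y;E')+qI(A;E').
\]
Expanding the entropies in \eqref{eq:F} now gives
\begin{align*}
f_{\N_q\otimes\N'}(\rho)&-f_{\N_q}(\rho_A)-\sum_yp_yf_{\N'}(\rho^y_{A'})\\
&=\lambda\gamma(A')-(1-\lambda)[I(B;B')-I(Y;B')]-\lambda[I(E;E')-I(Y;E')]\\
&\ge\lambda\gamma(A')-(1-\lambda)(1-q)\gamma(B')-\lambda q\gamma(E')\\
&\ge(1-q)(2\lambda-1)\gamma(A')\ \ge\ 0 .
\end{align*}

Apply this to each member of an ensemble on $AA'$, and use $H(BB')\le H(B)+H(B')$. The resulting ensembles on $A$ and $A'$, labeled by $x$ and $(x,y)$, average to the marginals of the original average state. Therefore $F_\lambda(\N_q\otimes\N')\le F_\lambda(\N_q)+F_\lambda(\N')$. Product ensembles give the reverse inequality, and induction gives $F^\infty_\lambda(\N_q)=F_\lambda(\N_q)$.

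Finally, let $(R,R')\in\CC(\N_q)$ with $R'\ge R'_*$. We have shown that $R+\lambda R'\le F_\lambda(\N_q)$ for $\lambda\ge\frac12$. For $0\le\lambda<\frac12$,
\[
R+\lambda R'\le F_{1/2}(\N_q)-(\tfrac12-\lambda)R'_*=R_*+\lambda R'_*\le F_\lambda(\N_q).
\]
Thus $(R,R')\in\Rr(\N_q)$. \qed

\section{Proof of Theorem~\ref{th:gap}}\label{app:gap}
For $n\le m$, product ensembles give $\frac1nF_\lambda(\N^{\otimes n})\le\frac1{m!}F_\lambda(\N^{\otimes m!})$. After replacing $m$ by $m!$, it therefore suffices to treat $n=m$. Choose $p$, a power of two $r$, and an integer $\ell$ such that
\begin{equation}\label{eq:par}
p=\delta/2,\qquad p\log(r/e)\ge56,\qquad p\ell/r\ge\Delta+2 .
\end{equation}
Put $k=r^\ell$, $c=\log k$, and $\eta=(1-p)^m$.

\subsection{An Isometry from a Finite Group}
Let $G$ be a finite group with elements $g_1,\dots,g_r$ and left regular representation $U$. Define the isometries
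\[
V_0=r^{-1/2}\sum_{i=1}^r\ket i\otimes U(g_i),\qquad V=V_0^{\otimes\ell}:T\to KL,
\]
where $|K|=k$ and $|L|=|T|=|G|^\ell$. The channel $T\to L$ is a mixture of unitaries, so it maps $\pi_T$ to $\pi_L$.

\begin{lemma}\label{lem:group}
For every such $G$, the state $(V\otimes V)\ket{\Phi_{TT'}}$ satisfies
\begin{equation}\label{eq:pair}
H(KK')\le2c-\frac\ell r\log\frac re .
\end{equation}
Moreover, $G$ and $g_1,\dots,g_r$ can be chosen so that every ensemble on $T^m$, with average state $\bar\rho$, satisfies
\begin{equation}\label{eq:roof}
H(L^m|X)\ge mc-m\ell\log(1+9/r)-3-\eta\Gamma,\qquad\Gamma=m\log|T|-H(\bar\rho).
\end{equation}
\end{lemma}

\begin{proof}
The matrices $U(g_i)$ are real, so $U(g_i)\otimes U(g_i)$ fixes $\ket\Phi$. Consequently, the two $r$-dimensional outputs of $(V_0\otimes V_0)\ket\Phi$ pass the test for $\Phi$ with probability $1/r$. The maximally mixed state passes with probability $1/r^2$. By data processing, the relative entropy between these two states is at least
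\[
\tfrac1r\log r+(1-\tfrac1r)\log(1-\tfrac1r)\ge\tfrac1r\log\tfrac re .
\]
Summing over the $\ell$ factors proves \eqref{eq:pair}.

For \eqref{eq:roof}, we first repeat the norm estimate of \cite{CY} in the free group on $g_1,\dots,g_r$. For a matrix $M$ indexed by $\{1,\dots,r\}^t$, let
\[
\Lambda_t(M)=r^{-t}\sum_{\mathbf i,\mathbf j}M_{\mathbf{ij}}\bigotimes_{s=1}^tU_\infty(g_{i_s}^{-1}g_{j_s}).
\]
We claim that $\|\Lambda_t(M)\|\le C_t\|M\|_2$, where $C_t=(\sqrt{r+9}/r)^t$. This is trivial for $t=0$. For the induction step, split $M$ into blocks $M_{ij}$ according to the first index. The elements $g_i^{-1}g_j$ with $i\ne j$ are distinct words of length two. By \eqref{eq:haa} and Cauchy--Schwarz,
\[
\|\Lambda_t(M)\|\le\frac{C_{t-1}}r\Big[\sqrt r\Big(\sum_i\|M_{ii}\|_2^2\Big)^{1/2}+3\Big(\sum_{i\ne j}\|M_{ij}\|_2^2\Big)^{1/2}\Big]\le C_t\|M\|_2 .
\]

Set $t=m\ell$. Fix a finite $\frac12$-net $\mathcal B$ in the Hilbert--Schmidt unit sphere of the Hermitian matrices on $K^m$. Then $\|\sigma\|_2\le2\max_{M\in\mathcal B}\Tr M\sigma$ for every state $\sigma$. For a finite quotient $G$ of the free group, define operators on $T^m$ by
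\[
O_M=C_t^{-1}(V^{\otimes m})^\dagger(M\otimes I)V^{\otimes m},\qquad \Xi=\sum_{M\in\mathcal B}(O_M-I)_+ .
\]
For a pure input $\psi$, we obtain $\|\psi_{K^m}\|_2\le2C_t(1+\Tr\psi\Xi)$. Also $H(L^m)=H(K^m)\ge-2\log\|\psi_{K^m}\|_2$. Using $2\log(1+x)\le3x$, and then concavity of entropy, we find for every input $\rho$ that
\begin{equation}\label{eq:lin}
H(L^m)_\rho\ge-2\log C_t-2-3\Tr\rho\,\Xi .
\end{equation}

Free groups are residually finite. Take a sequence of finite quotients in which each nontrivial word is eventually different from the identity. Let $\tau$ be the normalized trace on $T^m$. The normalized trace of $U(g)$ is one at the identity and zero elsewhere. Hence each moment $\tau(O_M^j)$ eventually equals the $j$th moment of $\Lambda_t(M)/C_t$ in the basis vector of the identity element. That operator has spectrum in $[-1,1]$, and $\|O_M\|\le1/C_t$ along the whole sequence. Polynomial approximation therefore gives $\tau(\Xi)\to0$.

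Since $\Xi\ge0$ is uniformly bounded, some quotient satisfies $\tau(2^{3\Xi/\eta})\le2$. For this $G$, the Gibbs variational principle yields
\[
\tfrac3\eta\Tr\bar\rho\,\Xi\le\Gamma+\log\tau(2^{3\Xi/\eta})\le\Gamma+1 .
\]
Average \eqref{eq:lin} over the ensemble. As $-2\log C_t=mc-m\ell\log(1+9/r)$ and $\eta\le1$, this proves \eqref{eq:roof}.
\end{proof}

\subsection{Channel Construction}
Fix $G$ as in Lemma~\ref{lem:group}. The input is $A=TW$, with $|W|=k$. The channel draws a flag $\Theta$ independently of the input and acts as follows.
\begin{itemize}
\item With probability $p$, it sets $\Theta=\star$, applies $V$ to $T$, and measures $KW$ in the generalized Bell basis. Bob receives $\Theta$, the outcome $Y$, and $L$.
\item Otherwise, it chooses $\Theta$ uniformly from $\{0,\dots,k\}$ and measures $W$ in the corresponding mutually unbiased basis. Bob receives $\Theta$, the outcome $Y$, and $T$.
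\end{itemize}
There is one Kraus operator for each value of $(\Theta,Y)$, and these operators have orthogonal ranges. The complementary channel is thus the measurement with outcome $(\Theta,Y)$, so $\N$ is a Hadamard channel.

If $S$ purifies an input $\rho$ to $n$ uses, then $H(B^n)=H(E^nS)$. Hence
\begin{equation}\label{eq:fY}
f_{\N^{\otimes n}}(\rho)=nH(\Theta)+\lambda H(Y^n|\Theta^n)+(1-\lambda)H(Y^n|S\Theta^n)+(1-2\lambda)H(S).
\end{equation}
We shall use the constants
\[
H_0=H(\Theta)+(1+p)c+\log|T|,\qquad f_0=H(\Theta)+(1+2p-\lambda-\lambda p)c .
\]

\subsection{Achievability}
Take the single two-letter input $\rho=\Phi_{TT'}\otimes\pi_W\otimes\pi_{W'}$. Both marginals are maximally mixed, and $H(\N(\pi_A))=H_0$. The corner of its rectangle in $\frac12\Mm_2(\N)$ is a pair $(R,R')$, independent of $\lambda$, with
\[
R+\lambda R'=H_0-\tfrac12f_{\N^{\otimes2}}(\rho).
\]

Here $S$ consists of two registers that are maximally entangled with $W$ and $W'$, so $H(S)=2c$. Given the flags, the outcomes are uniform, so $H(Y^2|\Theta^2)=2(1+p)c$. A basis measurement leaves the corresponding register of $S$ pure. A Bell measurement teleports $K$ into it, up to a unitary determined by the outcome. By \eqref{eq:pair},
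\[
H(S|Y^2\Theta^2)=2p(1-p)H(K)+p^2H(KK')\le2pc-\frac{p^2\ell}r\log\frac re .
\]
Rearranging \eqref{eq:fY}, we get
\begin{align*}
f_{\N^{\otimes2}}(\rho)&=2H(\Theta)+H(Y^2|\Theta^2)+(1-\lambda)H(S|Y^2\Theta^2)-\lambda H(S)\\
&\le2f_0-(1-\lambda)\frac{p^2\ell}r\log\frac re .
\end{align*}
Since $\lambda\le\frac12$, the choice \eqref{eq:par} implies
\begin{equation}\label{eq:low}
R+\lambda R'\ge H_0-f_0+14p\ell/r .
\end{equation}

\subsection{Upper Bound for $m$ Letters}
Let $\rho$ be any state on $T^mW^m$, purified by $S$. Generate the flags by drawing the set $J=\{j:\Theta_j=\star\}$ and, independently, uniform bases $\beta_1,\dots,\beta_m$, of which those outside $J$ are used. Let $Z^m$ be the outcomes that would result from measuring every $W_j$ in the basis $\beta_j$. Put
\[
u=H(Z^m|\beta^m),\qquad v=H(Z^m|S\beta^m).
\]
We have
\begin{equation}\label{eq:three}
u\ge m(c-1),\qquad H(S)\ge u-v,\qquad H(T^m)=H(W^mS)\le H(S)+2v-mc .
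\end{equation}
The first inequality follows from the chain rule and the averaged uncertainty relation, applied conditionally on the earlier outcomes. The second holds because $Z^m$ is classical. For the third, shift every $\beta_j$ by one modulo $k+1$. The two product bases are mutually unbiased and have the same distribution, so we may average \eqref{eq:ur}.

Now fix $J$ and the bases. If $W_J$ were maximally mixed and independent of $T^m$, then $Y_J$ would be uniform on $k^{2|J|}$ values and independent of $L_JT_{J^c}$. Data processing for the relative entropy to $\rho_{T^m}\otimes\pi_{W_J}$ therefore gives
\begin{equation}\label{eq:bell}
2|J|c-H(Y_J|L_JT_{J^c})\le|J|c-H(W_J|T^m).
\end{equation}
Given $Y_J$, and before $W_{J^c}$ is measured, the state of $SW_{J^c}L_JT_{J^c}$ is pure. It follows that
\begin{align*}
H(Y_J|SY_{J^c})&\ge H(Y_J|SW_{J^c})\\
&=H(Y_JL_JT_{J^c})-H(T^mW_J)\\
&\ge|J|c+H(L_JT_{J^c})-H(T^m)\\
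&=|J|c+H(K_J|W^mS),
\end{align*}
where the second inequality is \eqref{eq:bell}. The last entropy refers to the state before any measurement.

Average over $J$ and the bases. Use \eqref{eq:samp}, the identity $H(K^m|W^mS)=H(L^m)-H(T^m)$, and \eqref{eq:three} to obtain
\begin{equation}\label{eq:w}
w:=\Ex\,H(Y_J|SY_{J^c})\ge p\,[\,2mc+H(L^m)-H(S)-2v\,].
\end{equation}
Since $Y_{J^c}=Z_{J^c}$, the chain rule and \eqref{eq:samp} also give
\[
H(Y^m|\Theta^m)\ge(1-p)u+w,\qquad H(Y^m|S\Theta^m)\ge(1-p)v+w .
\]
Substitute these bounds and \eqref{eq:w} into \eqref{eq:fY}:
\begin{align*}
f_{\N^{\otimes m}}(\rho)-mH(\Theta)
&\ge2pmc+pH(L^m)+\lambda(1-p)u+[(1-\lambda)(1-p)-2p]v+(1-2\lambda-p)H(S)\\
&\ge2pmc+pH(L^m)+(1-\lambda-p-\lambda p)u+(\lambda+\lambda p-2p)v .
\end{align*}
The second step uses $H(S)\ge u-v$ and $1-2\lambda\ge2\delta>p$. The coefficient of $v\ge0$ is nonnegative because $\lambda\ge2p$, and the coefficient of $u$ lies in $[0,1]$. With $u\ge m(c-1)$, we conclude that
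\begin{equation}\label{eq:flow}
f_{\N^{\otimes m}}(\rho)\ge mf_0-m-p\,[mc-H(L^m)] .
\end{equation}

Consider an arbitrary ensemble on $A^m$, and let $\Gamma\ge0$ be the entropy deficit in \eqref{eq:roof} of its average state on $T^m$. Given the flags, Bob's entropy is at most $(m+|J|)c+m\log|T|$. On the event $J=\emptyset$, which has probability $\eta$, this bound improves by $\Gamma$. Thus $H(B^m)\le mH_0-\eta\Gamma$. Together with \eqref{eq:flow} and \eqref{eq:roof}, this gives
\[
H(B^m)-\sum_xp_xf_{\N^{\otimes m}}(\rho_x)\le m(H_0-f_0)+m+pm\ell\log(1+9/r)+3p-(1-p)\eta\Gamma .
\]
As $9\log e<13$ and $3p<1$, we have
\[
\tfrac1mF_\lambda(\N^{\otimes m})\le H_0-f_0+13p\ell/r+2 .
\]
By \eqref{eq:low} and \eqref{eq:par}, the gap is at least $p\ell/r-2\ge\Delta$. The final assertion of the theorem follows from this gap, Theorem~\ref{th:had}, and the additivity of the Holevo information for Hadamard channels. \qed

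\section{Proof of Theorem~\ref{th:q}}\label{app:q}
For a pure state $\varphi_{A_1A_2A}$, the two bounds that define $\Kk(\N)$ are
\begin{align}
a&=I(A_1\rangle B)=H(B)-H(A_2E)=H(A_1|A_2E),\label{eq:a}\\
b&=a+\tfrac12I(A_2;A_1B)=H(B)-\tfrac12H(E)-\tfrac12H(E|A_2).\label{eq:b}
\end{align}
Put $Q_{\rm EA}=C_{\rm EA}(\N)/2$. Conditioning also on $A_1$ in \eqref{eq:b} shows that $b\le\frac12I(A_1A_2;B)\le Q_{\rm EA}$. Taking $A_1$ trivial shows that $(0,Q_{\rm EA})$ belongs to both $\Ll(\N)$ and $\Kk(\N)$.

\subsection{Achievability Proof}
We show that the pairs with $Q\le a$ and $Q+\bar Q\le b$ lie in $\QQ(\N)$. There are no such pairs if $a<0$. The pair $(0,b)$ is achievable because $b\le Q_{\rm EA}$. By convexity, it remains to achieve $(a,b-a)$ when $a>0$.

Apply Lemma~\ref{lem:dec} with $T=A_1$ and $W=A_2E$. The map $M_n$ acts only on $A_1^n$, so the normalization of $M_n\ket\varphi^{\otimes n}$ is an admissible state in $\Ll(\N^{\otimes n})$. Its output on $T_nA_2^nB^nE^n$ is pure. By continuity of entropy,
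\begin{align*}
I(T_n\rangle B^n)&=H(T_n|A_2^nE^n)=na+o(n),\\
I(A_2^n;B^n)&=H(A_2^n)+H(T_nA_2^nE^n)-H(T_nE^n)\\
&=n[H(A_2)+H(A_2E)-H(E)]+o(n)=2n(b-a)+o(n).
\end{align*}
Theorem~\ref{th:old} now gives $(a,b-a)\in\QQ(\N)$. Applying the same argument to tensor powers gives $\Kk(\N^{\otimes n})\subseteq\QQ(\N^{\otimes n})\subseteq n\,\QQ(\N)$.

\subsection{Dimension Bound and Converse Proof}
By Theorem~\ref{th:old}, it suffices to prove $\Ll(\N)\subseteq\Kk(\N)$ for every channel. The set $\Kk(\N)$ is compact, convex, and downward closed. Given $(Q,\bar Q)\in\Ll(\N)$ and $\kappa\ge0$, we must therefore find a point of $\Kk(\N)$ whose weighted sum is at least $Q+\kappa\bar Q$.

The state generating $(Q,\bar Q)$ satisfies $Q\le a$ and $Q+\bar Q\le b$. If $\kappa\ge1$, the point $(0,Q_{\rm EA})$ suffices. If $\kappa<1$, then
\[
Q+\kappa\bar Q\le(1-\kappa)a+\kappa b .
\]
By \eqref{eq:a} and \eqref{eq:b}, the right-hand side is a convex function of $\varphi_{A_2A}$ when $\varphi_A$ is fixed. We may thus pass to an extreme point of the set of extensions of $\varphi_A$ without decreasing it.

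An extreme point has rank at most $d$. Otherwise, the Hermitian operators on its support would form a space of dimension greater than $d^2$. A nonzero one would have vanishing partial trace over $A_2$, and a small multiple of it could be both added and subtracted. We may therefore purify with $|A_1|\le d$. The support of $A_2$ then has dimension at most $|A_1||A|\le d^2$.

If the new state has $a\ge0$, the point $(a,b-a)\in\Kk(\N)$ suffices. If $a<0$, then $(1-\kappa)a+\kappa b\le\kappa Q_{\rm EA}$, and $(0,Q_{\rm EA})$ suffices. \qed

\section{Proof of Theorem~\ref{th:qex}}\label{app:qex}
In both converses, we take $(Q,\bar Q)\in\frac1n\Ll(\N^{\otimes n})$, generated by a pure state. We denote its two ancillas by $T$ and $S$, and define $a,b$ by \eqref{eq:a} and \eqref{eq:b} for $\N^{\otimes n}$.

\subsection{Erasure Channel}
An input that is maximally entangled with one ancilla or the other gives the points $((1-2q)\log d,0)$ and $(0,(1-q)\log d)$ of $\Kk(\mathrm{id}_q)$.

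For the converse, $a=H(T|SE^n)\le H(T|E^n)=H(SB^n)-H(E^n)$. Adding this to \eqref{eq:a} gives
\[
2nQ\le[H(B^n)+H(B^n|S)]-[H(E^n)+H(E^n|S)]=u(1-q)-u(q).
\]
Here $u(x)=\Ex[H(A_J)+H(A_J|S)]$, where $J$ contains each index independently with probability $x$. Subsampling the unerased positions in \eqref{eq:samp} shows that $u(q)\ge\frac q{1-q}u(1-q)$. Hence
\[
2nQ\le\frac{1-2q}{1-q}\,u(1-q).
\]
With $J$ the set of unerased positions, we also have
\[
2n\bar Q\le I(S;B^n)=2\,\Ex H(A_J)-u(1-q)\le2n(1-q)\log d-u(1-q).
\]
Eliminating $u(1-q)$ proves part (a).

\subsection{Dephasing Channel}
We need an entropy inequality of Mrs.\ Gerber type. Closely related partial-pinching inequalities appear in \cite{BM}, and \eqref{eq:fr} is used to transfer classical inequalities in \cite{HT}. We include a proof.

\begin{lemma}\label{lem:mgl}
Let $Z^n$ be classical bits correlated with a quantum system $S$. Let $E_j$ be in the state $\ket{e_{Z_j}}$, where $\langle e_0|e_1\rangle=1-2\varepsilon$. With $x=\frac1nH(Z^n|S)$ and $g$ as in \eqref{eq:g},
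\[
H(E^n|S)\ge n[x-g(x)].
\]
\end{lemma}

\begin{proof}
First let $n=1$, and let $\omega_0,\omega_1$ be the subnormalized conditional states of $S$. For $-1\le t\le1$, define the state
\[
\Omega_t=\begin{pmatrix}\omega_0&t\sqrt{\omega_0}\sqrt{\omega_1}\\ t\sqrt{\omega_1}\sqrt{\omega_0}&\omega_1\end{pmatrix}=P+tO .
\]
Since $MM^\dagger$ and $M^\dagger M$ have the same nonzero spectrum, $H(\Omega_0)=H(ZS)$, $H(\Omega_1)=H(S)$, and $H(\Omega_{1-2\varepsilon})=H(ES)$.

The function $s\mapsto\Tr|O-sP|$ is convex and equals $|s|$ for $|s|\ge1$. It therefore equals $\Ex|\theta-s|$ for a random variable $\theta\in[-1,1]$ of mean zero, whose law is half the distributional second derivative. It follows that
\[
\Tr(yP+y'O)_-=\Ex(y+y'\theta)_-\qquad\text{for all real }y,y'.
\]
The relative entropy of $\Omega_t$ to $\Omega_0$ is $H(\Omega_0)-H(\Omega_t)$. Apply \eqref{eq:fr} to this pair, and also to the scalars $1+t\theta$ and $1$. This yields
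\[
H(\Omega_0)-H(\Omega_t)=\Ex[(1+t\theta)\log(1+t\theta)]=\Ex\,\phi(t\theta),\qquad\phi(y)=1-h_2\Big(\frac{1-y}2\Big).
\]
The last equality follows by averaging over $\pm t$, since $\Omega_t$ and $\Omega_{-t}$ are unitarily equivalent. Now $\phi((1-2\varepsilon)\theta)=g(\phi(\theta))$ and $\Ex\,\phi(\theta)=H(Z|S)$. Jensen's inequality gives $H(Z|S)-H(E|S)\le g(H(Z|S))$.

For general $n$, data processing gives $H(E^n|S)\ge\sum_jH(E_j|SZ^{j-1})$. Apply the one-letter bound to each term, and use the chain rule and the concavity of $g$.
\end{proof}

For achievability in part (b), take
\[
\ket\varphi=2^{-1/2}\sum_{z=0}^1\ket z_{A_1}\ket{s_z}_{A_2}\ket z_A,\qquad\langle s_0|s_1\rangle=1-2\alpha .
\]
Then $H(B)=1$, $H(E)=h_2(\varepsilon)$, $H(A_2)=h_2(\alpha)$, and $H(A_2E)=h_2(\alpha*\varepsilon)$. Substitution in \eqref{eq:a} and \eqref{eq:b} gives the two stated bounds.

For the converse, let $Z^n$ be the result of measuring $A^n$ in the computational basis. Write $x=\frac1nH(Z^n|S)=1-h_2(\alpha)$. Since $H(B^n)\le H(Z^n)\le H(Z^nS)$, Lemma~\ref{lem:mgl} gives
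\begin{equation}\label{eq:c1}
nQ\le a\le H(Z^n|S)-H(E^n|S)\le ng(x).
\end{equation}
The same lemma with trivial side information gives $H(B^n)-H(E^n)\le ng(1)$. Hence
\begin{equation}\label{eq:c2}
n(Q+\bar Q)\le b=\tfrac12H(B^n)+\tfrac12[H(B^n)-H(E^n)]-\tfrac12H(E^n|S)\le\tfrac n2[1+g(1)-x+g(x)].
\end{equation}
As $g(x)=1-h_2(\alpha*\varepsilon)$, these are the stated bounds. The stated region is closed, so it contains $\QQ(\N)$.

Finally, suppose that the corner with parameter $0<\alpha<\frac12$ belongs to $\Ll(\N)$. The function $g$ is strictly increasing. So is $x-g(x)$, because it is convex, zero at $0$, and positive elsewhere. Thus \eqref{eq:c1} and \eqref{eq:c2} force $H(Z|S)=1-h_2(\alpha)$, with equality throughout. In particular, $H(B)=H(Z)=H(ZS)=1$.

The state must then be $2^{-1/2}\sum_z\ket{t_z}_T\ket{s_z}_S\ket z_A$, with $|\langle s_0|s_1\rangle|=1-2\alpha\ne0$. The condition $H(B)=1$ forces $\langle t_0|t_1\rangle=0$, and so $I(S;B)=h_2(\alpha)$. But the corner has
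\[
2\bar Q=h_2(\alpha)+h_2(\alpha*\varepsilon)-h_2(\varepsilon)>h_2(\alpha),
\]
which contradicts $2\bar Q\le I(S;B)$. \qed

\end{document}
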